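# The adaptivity gap of Fourier sensing under structured sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider estimating a sparse vector in $\mathbb C^n$ from noisy measurements that must be rows of the discrete Fourier transform (DFT) matrix. These rows spread their energy evenly over the coordinates, and choosing them adaptively is known to be of little use when every support is allowed. We ask how much adaptivity can gain when the support is structured, and we determine the largest possible gain up to constant factors. Over all unions of coordinate subspaces, the largest ratio of nonadaptive to adaptive minimax mean squared error is $\Theta(\log\log n)$. If the model may also constrain the magnitudes of the nonzeros, it is $\Theta(\sqrt{\log n})$. The limits apply to fully adaptive procedures with arbitrary constant-modulus measurement vectors. They are attained with DFT rows and a single round of feedback, which is used to make the nonzeros interfere constructively.

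## 1 Introduction

Consider a device that records noisy Fourier coefficients of a sparse vector one at a time, and that may choose each frequency after seeing the earlier readings. Davenport, Massimino, Needell and Woolf [1] showed that this freedom is worth little when the vector is sparse in the canonical basis. All entries of the DFT matrix have the same modulus, so even a procedure that knows the support cannot direct more energy at it.

In many applications one knows more than the number of nonzeros. The support may form a tree, a union of blocks, or a translate of a known pattern. With unconstrained measurements, such structure can make adaptivity very powerful. It is therefore natural to ask: *is there any structured sparsity model for which adaptively chosen DFT rows beat the best fixed design, and how large can the gain be?* We first review the nonadaptive and adaptive settings and then describe the answer.

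### 1.1 Nonadaptive sensing

We observe
$$y_t=\langle a_t,x\rangle+z_t,\qquad t=1,\dots,m, \tag{1}$$
where $\langle a,x\rangle=\sum_j a_jx_j$ and the $z_t$ are independent circular complex Gaussians of variance $\sigma^2$. The vectors $a_t$ come from an ensemble $\mathcal M\subset\mathbb C^n$. Repeated and randomized choices are allowed. We call $\mathcal M$ *flat* if all entries of its vectors have modulus at most $n^{-1/2}$.

**Definition 1.** A *sparse model of order $s\ge1$* is a set $\mathcal X\subset\mathbb C^n$ of $s$-sparse vectors that is closed under multiplication by nonnegative scalars and under sign changes of individual entries, and that contains the indicator vector of at least one set of size $s$. It is a *support model* if it has the form
$$\Sigma_{\mathcal F}=\{x:\operatorname{supp}x\in\mathcal F\}$$
for a family $\mathcal F$ closed under taking subsets.

Support models are the unions of coordinate subspaces used in model-based compressive sensing [2]. A general sparse model may also require, for example, that the nonzeros have equal magnitude.

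We write the minimax mean squared error (MSE) as
$$\inf\ \sup_{x\in\mathcal X}\mathbb E\|\hat x-x\|_2^2=R\cdot\frac{n\sigma^2}{m}.$$
The infimum is over designs and estimators, both of which may be tailored to $\mathcal X$. We write $R=R_{\rm na}(\mathcal X)$ when the design must be chosen in advance.

The nonadaptive problem is governed by the local metric dimension of Le Cam and Birgé [3, 4]; see [5] for a recent treatment. Let
$$D(\mathcal X)=\max\{\log|\mathcal P|:\ \mathcal P\subset\mathcal X\text{ has all pairwise distances in }(r,4r]\}.$$
By scaling, this does not depend on $r>0$. For any flat ensemble containing the DFT rows,
$$R_{\rm na}(\mathcal X)\asymp D(\mathcal X)\qquad\text{when } m\ge m_0:=\min\{n,\,C_0s\log^4n\}. \tag{2}$$
Moreover $D(\Sigma_{\mathcal F})\le C\log|\mathcal F|$. These facts follow from standard arguments, which we give in Lemma 2. Throughout, $n\ge2$, the letters $c,C,C_0,C_1$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

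### 1.2 Adaptive sensing

When $a_t$ may depend on the earlier observations we write $R=R_{\rm ad}(\mathcal X)$, and we call $R_{\rm na}/R_{\rm ad}$ the *adaptivity gap*.

If arbitrary unit vectors are allowed, the gap for the class of all $s$-sparse vectors is at most logarithmic [6]. Structure changes the picture. Large gains in support recovery have been proved for trees [7], contiguous blocks [8], and stars and submatrices [9]. The procedures in these works progressively concentrate their sensing energy on promising coordinates. Those of [8, 9] also use the fact that nonzeros of a common sign reinforce each other in a single measurement.

### 1.3 Constrained sensing

A flat ensemble cannot concentrate energy, and Definition 1 excludes prior knowledge of the signs. For DFT rows, the argument of [1, Theorem 1] gives a lower bound of order $s$ on $R_{\rm ad}$. Together with (2), it limits the gap to $O(\log n)$. We know of no better bound for general models, and of no earlier example with an unbounded gap in the setting of (1) and (2).

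Two results on the sparse Fourier transform are closely related. Both concern the number of samples needed for $\ell_2/\ell_2$ approximation. Hassanieh, Indyk, Katabi and Price [10] showed that adaptive algorithms need $\Omega(s\log(n/s)/\log\log n)$ samples for unstructured sparsity. Cevher, Kapralov, Scarlett and Zandieh [11] separated adaptive from nonadaptive algorithms for approximately block-sparse signals. Their separation uses signals whose energy lies in a few samples, which a short fixed design can miss. For $m\ge m_0$ this effect disappears, and we will see that block sparsity then has a bounded gap.

Our main result is that, for DFT measurements,
$$\sup_{\text{support models}}\frac{R_{\rm na}}{R_{\rm ad}}\asymp\log\log n,
\qquad
\sup_{\text{sparse models}}\frac{R_{\rm na}}{R_{\rm ad}}\asymp\sqrt{\log n}. \tag{3}$$
The upper bounds on the gap hold for $m\ge m_0$, and the examples attaining them work for every $m\ge\log^5n$.

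The gain comes from phases. In a structured model it can be much easier to learn the *values* of the nonzeros than their *locations*. Once the values are known, one can choose frequencies at which several nonzeros add in phase, wherever they are located. A group of $k$ equal nonzeros then contributes power proportional to $k^2$ instead of $k$, and location information shared by the group is acquired $k$ times faster.

### 1.4 Organization

Section 2 bounds the gap for every flat ensemble. Section 3 develops a two-batch procedure based on phase alignment. Section 4 applies it to two explicit models and proves (3). It also determines the gap at every sparsity level when all constant-modulus vectors are available. Section 5 discusses what remains open.

## 2 Lower bounds for adaptive flat measurements

The two theorems of this section hold for every flat ensemble and every $m$. They are expressed in terms of
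$$\Lambda=\log(en/s),\qquad \gamma=\min\{s,\sqrt\Lambda\}.$$
We begin with support models.

**Theorem 1.** *For every support model $\Sigma_{\mathcal F}$ of order $s$,*
$$R_{\rm ad}(\Sigma_{\mathcal F})\ge \frac{c\log|\mathcal F|}{1+\log\gamma}.$$
*Moreover, if $N_k$ is the number of sets of size $k$ in $\mathcal F$, then*
$$R_{\rm ad}(\Sigma_{\mathcal F})\ge\frac{k}{192}\log\frac{N_k}{N_{k-1}},\qquad 1\le k\le s. \tag{4}$$

Under the conditions of (2), the gap of a support model is thus $O(1+\log\gamma)$.

For the most familiar models it is bounded. For all $s$-sparse vectors, (4) and Lemma 1 below give $R_{\rm ad}\ge cs\log(en/s)$, which matches the nonadaptive rate. Vectors supported on $k$ blocks from a partition into blocks of length $d$ include all $k$-sparse vectors, so for them $R_{\rm ad}\ge c(kd+k\log(en/k))\ge c\log|\mathcal F|$. For rooted subtrees of a binary tree we have $\log|\mathcal F|\le Cs$, and Lemma 1 suffices.

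Before the proofs we fix a normalization. Since models are invariant under scaling, we may take $n\sigma^2=m$. Multiplying (1) by $\sqrt n$ gives
$$y_t=\langle f_t,x\rangle+\sqrt m\,g_t,\qquad \|f_t\|_\infty\le1, \tag{5}$$
where the $g_t$ are standard complex Gaussians. The minimax MSE now equals $R$. We use this form for the rest of the paper, so DFT rows have entries of modulus one.

Suppose a procedure is run under two laws $P,Q$ for which $y_t$ is conditionally Gaussian with variance $m$ and means $\mu_t,\mu_t'$. The chain rule gives
$$\mathrm{KL}(P\|Q)=\frac1m\sum_t\mathbb E_P|\mu_t-\mu_t'|^2. \tag{6}$$
In particular, the divergence between the laws generated by $x$ and $x'$ is at most $\|x-x'\|_1^2$. We also use Fano's inequality in the form
$$P(E)\log\frac1{Q(E)}\le \mathrm{KL}(P\|Q)+\log2\qquad\text{for every event }E. \tag{7}$$

The following version of the bound in [1] uses only the unknown signs. Its proof is Assouad's argument.

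**Lemma 1.** *Every sparse model of order $s$ has $R_{\rm ad}\ge s/64$.*

*Proof.* Put independent uniform values $\pm1/4$ on the set of size $s$ from Definition 1. Flipping one sign changes the law of the data by at most $1/4$ in divergence, and hence by at most $1/2$ in total variation. Each sign is therefore misjudged with probability at least $1/4$, at a cost of at least $1/16$ in squared error. ∎

*Proof of Theorem 1.* Fix a procedure with finite worst-case MSE $\rho$, and let $h=\log(N_k/N_{k-1})$. If $h<3$, then $kh\le3s\le192\rho$ by Lemma 1.

Suppose $h\ge3$, and put $\mu^2=h/4$. Choose $S$ uniformly among the $k$-sets of $\mathcal F$, and choose $J$ uniformly in $S$. Under $P$, generate the data from $\mu1_S$. Under $Q$, generate them from $\mu1_{S\setminus\{J\}}$. By (6), $\mathrm{KL}(P\|Q)\le\mu^2$.

Let $\hat S$ index the $k$ entries of $\hat x$ of largest modulus. There are $kN_k$ equally likely pairs $(S,J)$. Under $Q$ the law of $\hat S$ depends only on $S\setminus\{J\}$, which takes at most $N_{k-1}$ values. Since $|\hat S|=k$,
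$$Q(J\in\hat S)\le\frac{kN_{k-1}}{kN_k}=e^{-h}.$$
By (7), $P(J\in\hat S)\le1/4+(\log2)/h\le1/2$. Hence $\mathbb E_P|S\setminus\hat S|\ge k/2$.

Pair each $j\in S\setminus\hat S$ with a distinct $j'\in\hat S\setminus S$. Because $|\hat x_{j'}|\ge|\hat x_j|$, the pair contributes
$$|\hat x_j-\mu|^2+|\hat x_{j'}|^2\ge\mu^2/2$$
to the squared error. Thus $\rho\ge k\mu^2/4=kh/16$, and (4) follows.

Now let $k_0=\lfloor s/\Lambda\rfloor$. For $k\le k_0$, the bound $N_k\le(en/k)^k$, with $N_0=1$, gives
$$\log N_k\le\frac s\Lambda(\Lambda+\log\Lambda)\le2s.$$
For $k>k_0$, we sum (4) and use $s/(k_0+1)\le\min\{s,\Lambda\}\le\gamma^2$ to obtain
$$\log N_k\le2s+192\rho\sum_{j=k_0+1}^s\frac1j\le2s+192\rho\,(1+2\log\gamma).$$
Finally, $\log|\mathcal F|\le\log(s+1)+\max_k\log N_k$ and $s\le64\rho$. ∎

This proof deletes a single nonzero from the signal. If the magnitudes are constrained, sparser signals need not belong to the model, and all the location information may be shared among the nonzeros. The next theorem covers that case.

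**Theorem 2.** *For every sparse model $\mathcal X$ of order $s$,*
$$R_{\rm ad}(\mathcal X)\ge cD(\mathcal X)/\gamma.$$

The factor $s$ in $\gamma$ is the largest power gain that constructive interference can give. The main content of the theorem is that the benefit stops growing at $\sqrt\Lambda$. The reason is that the part of a measurement which can be predicted from the past carries no information, and a sparse signal cannot remain strongly unpredictable for long.

Bounding information by causal prediction error is classical for Gaussian channels with feedback [12]. Our estimate of that error is analogous to the $\ell_1$ regret bounds of online regression [13].

*Proof of Theorem 2.* Fix a procedure with finite worst-case MSE $\rho$. Put $r^2=8\rho$ and $D=D(\mathcal X)$. Let $x$ be uniform on a set $\mathcal P\subset\mathcal X$ of $e^D$ points with pairwise distances in $(r,4r]$. Fix $v_0\in\mathcal P$. Then $u=x-v_0$ is $2s$-sparse, with
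$$\|u\|_2\le4r,\qquad\|u\|_1\le b:=4r\sqrt{2s}.$$
After subtracting $\langle f_t,v_0\rangle$, the observations are $y_t=\langle f_t,u\rangle+\sqrt m\,g_t$.

We may assume $m\ge8b^2$. Indeed, in the normalization (5), a procedure with $m$ measurements is simulated exactly by one with $km$ measurements that repeats each row $k$ times and averages.

Let $\mathcal G_t$ be generated by the internal randomness of the procedure and by $y_1,\dots,y_t$. Under the joint law $P$, define
$$\hat y_t=\mathbb E[\langle f_t,u\rangle\mid\mathcal G_{t-1}],\qquad
\Delta_t=\langle f_t,u\rangle-\hat y_t,\qquad
K=\frac1m\sum_t\mathbb E|\Delta_t|^2.$$
Let $Q$ be the law under which the data are independent of $x$, with $y_t$ conditionally Gaussian of mean $\hat y_t$ and variance $m$. By (6), $\mathrm{KL}(P\|Q)=K$.

The event $\{\|\hat x-x\|_2\le r/2\}$ has $P$-probability at least $1/2$ by Markov's inequality. Its $Q$-probability is at most $e^{-D}$. Therefore
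$$D\le2K+2\log2. \tag{8}$$

We bound $K$ in two ways. First, $\mathbb E|\Delta_t|^2\le\mathbb E|\langle f_t,u\rangle|^2\le b^2$, so $K\le32sr^2$.

For the second bound, set
$$W=\frac1m\sum_t\overline{f_t}\,(y_t-\hat y_t)\in\mathbb C^n.$$
Since $\mathbb E[\Delta_t\mid\mathcal G_{t-1}]=0$ and $g_t$ is independent of $(u,\mathcal G_{t-1})$,
$$\mathbb E\sum_j\overline{u_j}W_j=\frac1m\sum_t\mathbb E\big[\overline{\langle f_t,u\rangle}\,\Delta_t\big]=K. \tag{9}$$

Given $\mathcal G_{t-1}$, the $t$th increment of $\operatorname{Re}W_j$ is a centered variable bounded by $2b/m$, plus an independent Gaussian of variance at most $1/(2m)$. By Hoeffding's lemma, $\operatorname{Re}W_j$ is sub-Gaussian with variance proxy $4b^2/m+1/2\le1$. The same holds for $\operatorname{Im}W_j$. Such a variable $X$ satisfies $\mathbb Ee^{X^2/4}\le\sqrt2$, so Cauchy–Schwarz gives $\mathbb Ee^{|W_j|^2/8}\le\sqrt2$.

Let $T$ be a random set of size $k=\min\{2s,n\}$ containing $\operatorname{supp}u$. By Jensen's inequality,
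$$\exp\Big(\frac{\mathbb E\|W_T\|_2^2}{8k}\Big)\le\frac1k\,\mathbb E\sum_{j\in T}e^{|W_j|^2/8}\le\frac{\sqrt2\,n}{k}.$$
Thus $\mathbb E\|W_T\|_2^2\le16s\Lambda$, and (9) yields $K\le16r\sqrt{s\Lambda}$. Lemma 1 gives $s\le8r^2$, so $K\le46r^2\sqrt\Lambda$.

Together the two bounds give $K\le46r^2\gamma=368\rho\gamma$. Since $\rho\ge1/64$ and $\gamma\ge1$, (8) implies $D\le C\rho\gamma$. ∎

We close the section by verifying the nonadaptive benchmark. We use one external result, due to Rudelson and Vershynin [14, Theorem 3.4]: for some $m_1\le m_0$ there are DFT rows $f_1,\dots,f_{m_1}$ such that
$$\tfrac12\|u\|_2^2\le\frac1{m_1}\sum_t|\langle f_t,u\rangle|^2\le\tfrac32\|u\|_2^2\qquad\text{for all $2s$-sparse }u. \tag{10}$$
When $m_0=n$, one simply takes all the rows.

**Lemma 2.** *Let $\mathcal X$ be a sparse model of order $s$, and let $D=D(\mathcal X)$.*

*(a) There is a prior on $\mathcal X$ under which every nonadaptive flat procedure has MSE at least $cD$.*

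*(b) If $m\ge m_0$, there are a fixed DFT design and an estimator with $\mathbb P(\|\hat x-x\|_2>\tau)\le2e^{-c\tau^2}$ for all $x\in\mathcal X$ and $\tau\ge C\sqrt D$.*

*(c) $D(\Sigma_{\mathcal F})\le C\log|\mathcal F|$.*

*Proof.* Four equally spaced points on a ray show that $D\ge\log4$.

(a) Take an extremal set $\mathcal P$ at scale $r^2=D/64$, and fix $v_0\in\mathcal P$. Let $x=\varepsilon\odot v$, where $v$ is uniform on $\mathcal P$, $\varepsilon$ is an independent uniform sign vector, and $\odot$ is the entrywise product. Under $Q$, generate the data from $\varepsilon\odot v_0$ instead. The design is independent of $\varepsilon$, so averaging (6) over $\varepsilon$ gives $\mathrm{KL}(P\|Q)\le16r^2=D/4$. The event $\{\|\hat x-x\|_2\le r/2\}$ has $Q$-probability at most $e^{-D}$, and hence $P$-probability at most $3/4$. The MSE is therefore at least $r^2/16$.

(b) Repeat the rows in (10) $\lfloor m/m_1\rfloor$ times and divide by $\sqrt m$. This gives $y=Bx+g$, where $\frac12\|u\|_2\le\|Bu\|_2\le2\|u\|_2$ for $2s$-sparse $u$. Put $r^2=4D$. Let $\mathcal N$ be a maximal subset of $\mathcal X$ with pairwise distances exceeding $r$, and let $\hat x$ minimize $\|y-Bv\|_2$ over $v\in\mathcal N$.

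A ball of radius $2^kr$ contains at most $e^{kD}$ points of $\mathcal N$. For $k=1$ this is the definition of $D$. For larger $k$, a maximal $2^{k-1}r$-separated subset of these points has at most $e^D$ elements, and induction applies to the balls of radius $2^{k-1}r$ around them.

Choose $v_0\in\mathcal N$ within distance $r$ of $x$. A point $v$ at distance $d\ge16r$ from $v_0$ can be preferred to $v_0$ only if the real component of $g$ along $B(v-v_0)$ is at least $d/4-2r\ge d/8$. This has probability at most $e^{-d^2/64}$. For $k\ge4$ we obtain
$$\mathbb P(\|\hat x-v_0\|_2>2^kr)\le\sum_{l\ge k}e^{(l+1)D-4^lr^2/64}\le2e^{-4^kr^2/128},$$
which implies the claim.

(c) By a volume comparison, each coordinate subspace contains at most $9^{2s}$ points of $\mathcal P$. Also $|\mathcal F|\ge2^s$. ∎

## 3 Adaptivity through phase alignment

We now construct supports on which adaptivity helps. Their locations will be integers that share some of their digits. The first ingredient is that one DFT row can assign a nearly arbitrary frequency to each digit. This is a form of the classical interpolation property of lacunary sets [15]. Write $\chi(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$, and index coordinates by $0,\dots,n-1$.

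**Lemma 3.** *Let $M,K_1,\dots,K_d$ be positive integers. Put $B_1=1$ and $B_{k+1}=MK_kB_k$, and suppose $B_{d+1}\le n$. For integer vectors $u$ with $0\le u_k<K_k$, let $\iota(u)=\sum_ku_kB_k$. Then $\iota$ is an injection into $\{0,\dots,n-1\}$. For every $\theta\in[0,1)^d$ there is a DFT row $f$ such that*
$$|f_{\iota(u)}-\chi(\theta\cdot u)|\le2\pi d/M\qquad\text{for all such }u.$$

*Proof.* Injectivity is the uniqueness of mixed-radix expansions. Let $\beta=\sum_k\lfloor MK_k\theta_k\rfloor/B_{k+1}$. The interval $[\beta,\beta+1/B_{d+1})$ contains a point $\xi/n$ with $\xi$ an integer. The fractional part of $\xi B_k/n$ lies in the same interval of length $1/(MK_k)$ as $\theta_k$. Hence $\xi\iota(u)/n-\theta\cdot u$ is within $d/M$ of an integer. Take $f_j=\chi(\xi j/n)$. ∎

**The supports.** Put $\lambda=\log n$. Assume from now on that $n$ exceeds an absolute constant and that $m\ge\lambda^5$.

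Let $\mathcal T$ be a family of nonempty subsets of $[s]=\{1,\dots,s\}$, called *groups*. We require that $[s]\in\mathcal T$ and that any two groups be nested or disjoint, so $|\mathcal T|\le2s$. Each group $V$ carries a *label* $\ell_V\in\{0,\dots,2^{L_V}-1\}$. With $L_{\min}=\min_VL_V$, we assume
$$\sum_VL_V\le\lambda,\qquad s(s+\log\lambda)\le2L_{\min}. \tag{11}$$
In particular, $s\le\sqrt{2\lambda}$.

Apply Lemma 3 with $M=\lceil\lambda^3\rceil$, one digit of size $2^{L_V}$ for each group, and one binary digit for each $i\in[s]$. This is allowed because $B_{d+1}\le2^{\lambda+s}M^{3s}\le n$.

Define the location $p_i(\ell)$ as follows. Its digit for a group $V$ is $\ell_V$ if $i\in V$, and zero otherwise. Among its binary digits, only the $i$th equals one. Thus a location determines its index $i$ and the labels of all groups containing $i$. Let
$$S_\ell=\{p_1(\ell),\dots,p_s(\ell)\},$$
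and let $\mathcal F_{\mathcal T}$ consist of all subsets of the sets $S_\ell$. Then $\log|\mathcal F_{\mathcal T}|\le C\lambda$.

Suppose a vector has entries $\alpha_i$ at the locations $p_i(\ell)$, with $|\alpha_i|\le2\lambda$, and vanishes elsewhere. For any parameters $(\theta_V)$ and $(\phi_i)$, Lemma 3 supplies a DFT row whose inner product with this vector is
$$\sum_i\alpha_i\,\chi\Big(\phi_i+\sum_{V\ni i}\theta_V\ell_V\Big)+\eta,\qquad|\eta|\le\frac{6\pi s}{M}\cdot2\lambda s\le1. \tag{12}$$
The row does not depend on the unknown labels.

**The procedure.** Let $x$ be supported in $S_\ell$. Each of the first three steps uses at most $m'=\lfloor m/3\rfloor$ measurements. The rows in Steps 1 and 2 are fixed in advance, and those in Step 3 are chosen together. Let $\kappa$ be a sufficiently large absolute constant.

*Step 1: remove very large entries.* Compute the estimate $\hat x_0$ of Lemma 2(b) for the model $\Sigma_{\mathcal F_{\mathcal T}}$. Let $\tilde x$ retain its entries of modulus greater than $\lambda$. Subtract the contribution of $\tilde x$ from all later measurements, and write $\alpha_i=(x-\tilde x)_{p_i(\ell)}$.

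*Step 2: estimate the values.* For each $k\in[s]$, use the row with $\theta=0$ and $\phi_i=ik/s$ a total of $\lfloor m'/s\rfloor$ times. Average the repetitions and invert the $s$-point Fourier transform to obtain $\hat\alpha\in\mathbb C^s$. Write $\hat\alpha_i=|\hat\alpha_i|\chi(\omega_i)$, and put
$$w_V=\sum_{i\in V}|\hat\alpha_i|,\qquad n_V=\lceil\kappa mL_V/w_V^2\rceil,$$
with $n_V=\infty$ if $w_V=0$.

*Step 3: decode the labels.* Call $V$ *served* if $\sum_{U\supseteq V}n_U\le m'$, where $U$ ranges over groups. A served group is *active* at the $n_V$ times $t$ satisfying
$$\sum_{U\supsetneq V}n_U<t\le\sum_{U\supseteq V}n_U.$$
Groups that are active at the same time are disjoint.

At time $t$, draw independent uniform $\theta_{t,V},\psi_{t,V}\in[0,1)$ for each active $V$. For $i\in V$ set $\phi_{t,i}=\psi_{t,V}-\omega_i$. Set all remaining parameters to zero, and measure with the row from (12). For each served $V$, let $\hat\ell_V$ maximize
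$$Z_V(k)=\frac1{n_V}\sum_{t:\,V\text{ active}}\operatorname{Re}\big[y_t\,\chi(-\psi_{t,V}-\theta_{t,V}k)\big],\qquad0\le k<2^{L_V}.$$

*Step 4: assemble the estimate.* Let
$$G=\Big\{i\in[s]:\ \sum_{V\ni i}\frac{L_V}{w_V^2}\le\frac1{4\kappa}\Big\}. \tag{13}$$
If $i\in G$, then $\sum_{V\ni i}n_V\le m/4+2s\le m'$, so every group containing $i$ is served. Form $\hat x_1$ by adding $\hat\alpha_i$ to $\tilde x$ at the location $p_i(\hat\ell)$ for each $i\in G$. Output the projection $\hat x$ of $\hat x_1$ onto the ball of radius $\lambda$ about $\hat x_0$.

**Lemma 4.** *For each $x\in\Sigma_{\mathcal F_{\mathcal T}}$ there is an event $E$ on which:*

*(a) $\|\hat x_0-x\|_2\le\lambda$ and $\operatorname{supp}\tilde x\subseteq\operatorname{supp}x$;*

*(b) $\delta:=\|\hat\alpha-\alpha\|_2$ satisfies $s\delta^2\le C_1L_{\min}$;*

*(c) every served label is decoded correctly.*

*On $E$,*
$$\|\hat x-x\|_2^2\le\delta^2+\sum_{i\notin G}|\alpha_i|^2. \tag{14}$$
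*The complement of $E$ contributes at most $C$ to the MSE, however $\hat x_1$ is formed.*

*Proof.* We have $m'\ge C_0s\lambda^4$ and $D(\Sigma_{\mathcal F_{\mathcal T}})\le C\lambda$. Using $m'$ measurements in place of $m$ changes only the constants in Lemma 2(b). Hence
$$\mathbb P(\|\hat x_0-x\|_2>\tau)\le2e^{-c\tau^2}\qquad\text{for }\tau\ge\lambda. \tag{15}$$
When $\|\hat x_0-x\|_2\le\lambda$, thresholding creates no false nonzeros and leaves $|\alpha_i|\le2\lambda$. Then (a) holds and (12) applies.

Condition on such an outcome of Step 1. Each coordinate of $\hat\alpha-\alpha$ is a bias of modulus at most one plus a complex Gaussian of variance at most four, and these Gaussians are independent. A chi-squared tail bound gives $\delta^2\le C(s+\log\lambda)$ except with probability $\lambda^{-2}$. By (11), this implies (b).

Now condition also on an outcome of Step 2 satisfying (b). Put $A_V=\sum_{i\in V}\alpha_i\chi(-\omega_i)$, so that $|A_V-w_V|\le\sqrt s\,\delta$. A served group has $w_V^2\ge3\kappa L_V$. For large $\kappa$ it follows that
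$$\operatorname{Re}A_V\ge\tfrac34w_V,\qquad w_V\ge8.$$

At time $t$, the main term of (12) is
$$\sum_{U\text{ active}}A_U\,\chi(\psi_{t,U}+\theta_{t,U}\ell_U)+\sum_{i\text{ in no active group}}\alpha_i.$$
After multiplication by $\chi(-\psi_{t,V}-\theta_{t,V}k)$, its expectation is $A_V$ if $k=\ell_V$, and zero otherwise. Its squared modulus is at most $\|\alpha\|_1^2\le8\lambda^3\le m/2$.

The real part of the rotated noise has variance $m/2$ and is independent of the phases. Different times are independent. Therefore
$$Z_V(k)=1_{\{k=\ell_V\}}\operatorname{Re}A_V+\zeta_{V,k}+\eta_{V,k},$$
where $|\eta_{V,k}|\le1\le w_V/8$ and $\zeta_{V,k}$ is centered sub-Gaussian with variance proxy $m/n_V\le w_V^2/(\kappa L_V)$.

Decoding is correct if $|\zeta_{V,k}|<w_V/4$ for every $k$. The total failure probability is at most
$$\sum_V2^{L_V+1}e^{-\kappa L_V/32}\le\lambda^{-2}$$
for large $\kappa$, because $L_V\ge\frac12\log\lambda$. Thus the event $E$ that (a), (b) and (c) all hold has probability at least $1-3\lambda^{-2}$.

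On $E$, the vector $\hat x_1$ satisfies (14). The final projection cannot increase the error, since the ball contains $x$. On every outcome, $\|\hat x-x\|_2\le\lambda+\|\hat x_0-x\|_2$. The contribution of $E^c$ is therefore at most
$$4\lambda^2\,\mathbb P(E^c)+4\,\mathbb E\big[\|\hat x_0-x\|_2^2;\ \|\hat x_0-x\|_2>\lambda\big]\le C$$
by (15). ∎

## 4 Case study: Fourier measurements of signals with shared location digits

We apply the procedure to two families of groups. The first attains the bound of Theorem 2, and the second attains that of Theorem 1. The ensemble is the DFT unless stated otherwise.

### 4.1 A translated pattern

Take the single group $[s]$, with $L=\lfloor\lambda\rfloor$ label bits and $s\le\sqrt\lambda$. Condition (11) holds. If the label digit is placed first, the supports are disjoint translates of a geometric progression:
$$S_\ell=\ell+\{M2^L(2M)^{i-1}:i\in[s]\},\qquad0\le\ell<2^L.$$
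Let $\mathcal X_s$ consist of the vectors supported on some $S_\ell$ whose $s$ entries there have a common modulus. Such a signal is a known pulse pattern with unknown delay, amplitude and phases. This is a sparse model of order $s$.

**Theorem 3.** *For all sufficiently large $n$, all $s\le\sqrt{\log n}$ and all $m\ge\log^5n$,*
$$R_{\rm na}(\mathcal X_s)\asymp\log n,\qquad R_{\rm ad}(\mathcal X_s)\asymp\frac{\log n}{s}.$$

At $s=\lfloor\sqrt{\log n}\rfloor$ the adaptive risk is of order $s$. By Lemma 1, being told the support would then improve it by only a constant factor.

*Proof.* The $2^L$ vectors $1_{S_\ell}$ are equidistant, so $D(\mathcal X_s)\ge L\log2$. Lemma 2(c) gives $D(\mathcal X_s)\le C\lambda$. Lemma 2 and Theorem 2 now give everything except the adaptive upper bound.

Run the procedure with one modification. If $\tilde x\ne0$, read the label from any nonzero location of $\tilde x$ and take $G=[s]$. On $E$ this label is correct, by Lemma 4(a).

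Work on $E$. Whenever $G=[s]$, the squared error is at most $\delta^2\le C_1L/s$. Otherwise $\tilde x=0$, $G=\emptyset$ and $w_{[s]}^2<4\kappa L$. The $\alpha_i$ then have a common modulus, so
$$\|\alpha\|_2^2=\frac{\|\alpha\|_1^2}{s}\le\frac{(w_{[s]}+\sqrt s\,\delta)^2}{s}\le\frac{CL}{s}.$$
By (14) and the last assertion of Lemma 4, the MSE is at most $CL/s$. ∎

### 4.2 A dyadic hierarchy

The preceding gain vanishes if arbitrary coefficients are allowed, because the signal may then have only one nonzero. The proof of Theorem 1 suggests a remedy. The $k$th nonzero should contribute new location information proportional to $1/k$, so that (4) is tight at many scales at once.

Let $s=2^r\le\lambda^{1/4}$, and let $\mathcal T$ consist of all dyadic intervals of $[s]$, including the singletons. Put
$$L_V=b|V|,\qquad b=\Big\lfloor\frac{\lambda}{s(r+1)}\Big\rfloor.$$
Each of the $r+1$ levels carries $bs$ label bits, and (11) holds for large $n$. Write $\Sigma_s$ for the support model $\Sigma_{\mathcal F_{\mathcal T}}$.

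**Theorem 4.** *For all sufficiently large $n$, every power of two $s\le(\log n)^{1/4}$ and all $m\ge\log^5n$,*
$$R_{\rm na}(\Sigma_s)\asymp\log n,\qquad R_{\rm ad}(\Sigma_s)\asymp\frac{\log n}{\log2s}.$$

A fixed design thus pays for all levels of the hierarchy, while the adaptive procedure pays for only one. The difficulty is that this must hold for every pattern of magnitudes, although nested groups compete for measurement time. The following deterministic lemma shows that the indices which cannot be served always have small total energy.

**Lemma 5.** *Let $s$ be a power of two, let $\mu_1,\dots,\mu_s\ge0$, and write $\mu(V)=\sum_{i\in V}\mu_i$. There is a set $G_0\subseteq[s]$ such that*
$$\sum_{i\notin G_0}\mu_i^2\le10s,
\qquad\text{and}\qquad
\sum_{\text{dyadic }V\ni i}\frac{|V|}{\mu(V)^2}\le6\quad\text{for every }i\in G_0.$$

*Proof.* Put $q_V=\sqrt{|V|}/\mu(V)\in(0,\infty]$. Call $V$ *strong* if $q_U\le1$ for every dyadic $U\supseteq V$. We first show that
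$$\sum_{V\text{ strong}}|V|q_V\le9s. \tag{16}$$

Let $\Phi(V)=|V|\min\{q_V,3\}$. If a strong interval $V$ has halves $V',V''$, then
$$|V'|q_{V'}+|V''|q_{V''}=\Big(\frac{|V|}2\Big)^{3/2}\Big(\frac1{\mu(V')}+\frac1{\mu(V'')}\Big)\ge\sqrt2\,|V|q_V.$$
If either half has $q>3$, that half alone has $\Phi=\frac32|V|\ge\sqrt2\,|V|q_V$. In all cases, therefore,
$$\Phi(V')+\Phi(V'')-\Phi(V)\ge(\sqrt2-1)|V|q_V.$$

Sum this over the strong intervals with $|V|>1$. The left side telescopes to at most a sum of $\Phi$ over disjoint intervals, which is at most $3s$. Strong singletons contribute at most $s$ to (16). Since $3/(\sqrt2-1)+1<9$, (16) follows.

We now discard two kinds of indices.

First discard every $i$ for which $\{i\}$ is not strong. These indices lie in the maximal intervals that are not strong. Such intervals are disjoint and satisfy $q_V>1$, so $\sum_{i\in V}\mu_i^2\le\mu(V)^2<|V|$. The discarded energy is at most $s$.

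Next, for each strong $V$, discard those $i\in V$ with $\mu_i<q_V^2\sqrt{|V|}$. Their energy is at most $\mu(V)q_V^2\sqrt{|V|}=|V|q_V$. By (16), the total is at most $9s$.

Let $G_0$ be the set that remains. For $i\in G_0$ and $V\ni i$,
$$q_V^2\le\min\Big\{\frac{|V|}{\mu_i^2},\ \frac{\mu_i}{\sqrt{|V|}}\Big\}.$$
Use the first bound when $|V|\le\mu_i^2$ and the second otherwise. The two geometric series sum to at most $2+(1-2^{-1/2})^{-1}<6$. ∎

*Proof of Theorem 4.* Apply Lemma 5 with $\mu_i=|\hat\alpha_i|/\sqrt{24\kappa b}$. Every $i\in G_0$ satisfies $\sum_{V\ni i}b|V|/w_V^2\le1/(4\kappa)$, so $G_0\subseteq G$ by (13). Hence
$$\sum_{i\notin G}|\alpha_i|^2\le2\delta^2+2\sum_{i\notin G_0}|\hat\alpha_i|^2\le2\delta^2+480\kappa bs.$$
Lemma 4 gives $R_{\rm ad}(\Sigma_s)\le Cbs\le C\lambda/(r+1)$.

By Lemma 2 and Theorem 1, it remains to show that $D(\Sigma_s)\ge c\lambda$. Suppose $|S_\ell\cap S_{\ell'}|\ge s/2$. Then there is a set $I\subseteq[s]$ of at least $s/2$ indices with $p_i(\ell)=p_i(\ell')$. The two labelings agree on every group that meets $I$. At each level these groups have total size at least $s/2$, so together they carry at least $bs(r+1)/2$ bits.

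There are at most $2^s$ choices of $I$. For fixed $\ell$, the fraction of labelings $\ell'$ with such a large intersection is therefore at most $2^{s-bs(r+1)/2}$. Greedy selection gives at least $2^{bs(r+1)/2-s}$ supports whose pairwise intersections are smaller than $s/2$. Their indicator vectors have pairwise distances in $(\sqrt s,\sqrt{2s}\,]$. Thus $D(\Sigma_s)\ge cbs(r+1)\ge c\lambda$. ∎

### 4.3 The size of the gap

Combining the bounds gives (3). With a larger constant-modulus ensemble, many copies of the examples can be measured in parallel, and the bounds become sharp at every sparsity level.

**Corollary 1.** *Let $n$ be sufficiently large and let $m\ge n$.*

*(a) For the DFT ensemble, the supremum of $R_{\rm na}/R_{\rm ad}$ is $\Theta(\log\log n)$ over support models and $\Theta(\sqrt{\log n})$ over sparse models.*

*(b) For the ensemble of all constant-modulus unit vectors and every $1\le s\le n$, the corresponding suprema over models of order $s$ are $\Theta(1+\log\gamma)$ and $\Theta(\gamma)$, where $\gamma=\min\{s,\sqrt{\log(en/s)}\}$.*

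*Proof.* The upper bounds follow from Theorems 1 and 2 and Lemma 2. The lower bounds in (a) are Theorems 4 and 3 with the largest permitted $s$.

For (b), the gap is always at least one, so we may assume that $\gamma$ exceeds a large constant. Put $n_0=\lfloor n/s\rfloor$, and note that $\gamma/2\le\sqrt{\log n_0}$. In dimension $n_0$, take either the model of Theorem 3 with order $s_0=\lfloor\gamma/2\rfloor$, or the model of Theorem 4 with $s_0$ the largest power of two not exceeding $\sqrt{\gamma/2}$. Let $\rho_0$ be the adaptive risk bound given by that theorem.

Place $K=\lfloor s/s_0\rfloor$ copies of this model on disjoint blocks of length $n_0$. On one further block, allow $s-Ks_0<s_0$ fixed coordinates to be arbitrary. These $J=K+1\le s$ blocks fit in $n$ coordinates. Their product is a model of order $s$ of the required type.

Apply Lemma 2(a) to each copy under the product prior, revealing the other blocks. This gives $R_{\rm na}\ge cK\log n_0$.

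For the adaptive bound, run a separate procedure on each block with $m_2=\lfloor m/J\rfloor\ge n_0$ measurements. When the blocks request rows $f^{(1)},\dots,f^{(J)}$, measure with the $J$ vectors
$$\big(\chi(jk/J)f^{(j)}\big)_{j=1}^J,\qquad k=1,\dots,J,$$
padded with ones. Inverting the $J$-point Fourier transform gives each block its requested measurement, with independent noise of variance $m/J\le2m_2$. By scaling, each risk at most doubles. The extra block costs at most $Cs_0\le C\rho_0$, by Lemmas 1 and 2.

Thus $R_{\rm ad}\le CK\rho_0$. The gap is at least $cs_0$ in the first case and $c\log2s_0$ in the second. ∎

## 5 Discussion

Fourier measurements cannot concentrate energy on a support, but they can align the phases of the nonzeros on it. For suitably structured signals this gives an unbounded minimax advantage over every fixed design. The advantage is at most of order $\log\log n$ when only the support is constrained, and at most of order $\sqrt{\log n}$ when the magnitudes may be constrained too. Neither further rounds of feedback nor a larger flat ensemble can increase these worst-case orders.

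The examples were built to be extremal, and we have not optimized the constants. Two questions remain open. First, the DFT examples have sparsity at most $\sqrt{\log n}$. Choosing a DFT row supplies only $\log_2n$ bits of control, so the parallel construction in Corollary 1(b) is unavailable. We do not know whether the DFT gap is bounded once $s$ exceeds a fixed power of $\log n$. Second, our bounds concern the canonical basis. In the wavelet setting of [1], a procedure can also move energy between scales, and it would be interesting to know whether that gain can be multiplied by the gain from phase alignment.
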